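# The Bethe Partition Function and the SPA for Factor Graphs based on Real Stable Polynomials of Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

## Summary of the results

Huang and Vontobel (2024) analyzed the sum-product algorithm (SPA) on bipartite standard factor graphs (S-FGs) built from multi-affine homogeneous real stable polynomials, and left more general polynomials as future work. We allow real stable polynomials of **any degree in each variable**, homogeneous or not, so that the variables are no longer binary. We also treat a family of **log-concave sum constraints**, which contains integer contingency tables.

In both families the Bethe free energy function $F_B$ can be **non-convex**. For an S-FG $N$ of either family with a non-empty local marginal polytope (LMP), we prove the following.

1. If $N$ is bipartite, the edge means of the LMP form the convex hull of the valid configurations.
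2. On any graph, if a positive SPA fixed point exists, then it gives a **global** minimum of $F_B$, and the SPA finds the Bethe partition function $Z_B(N)$ **exponentially fast** from every positive initialization.
3. The minimum of $F_B$ at prescribed edge means is a **convex** function of these means.
4. With no assumption on fixed points, the SPA on an explicit softening of $N$ finds $\log Z_B(N)$ within $\delta$. The number of iterations is **polynomial** in the total alphabet size, the size of the log-weights, and $1/\delta$.

Sections 1–3 give an example and the setup, Section 4 states the theorem, and Section 5 discusses related work. The proofs are in Appendices A–E.

## 1. An introductory example

There are 21 matrices in $\{0,1,2\}^{3\times3}$ in which every row and every column sums to two. Two of them are

$$
\begin{pmatrix}2&0&0\\0&2&0\\0&0&2\end{pmatrix},\qquad
\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.
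$$

The S-FG that counts these matrices has six function nodes and nine edges. Mix the two matrices with weights $s$ and $1-s$. They differ in every entry, so each node and each edge has the binary entropy $H_2(s)$. Along this segment,

$$F_B=-6H_2(s)+9H_2(s)=3H_2(s),$$

which is strictly **concave**. If the local functions are instead based on the real stable polynomial $(z_1+z_2+z_3)^2$, only an affine term is added.

Placing the message $(1,1,\tfrac12)$ on every edge of the counting S-FG gives an SPA fixed point. Convexity cannot certify that it is optimal, but Theorem 1 does. Hence

$$Z_B=(9/2)^6/(9/4)^9=4096/729 .$$

## 2. A setup based on polynomials of arbitrary degree

**Definition 1.** An S-FG $N$ is specified as follows.

1. $(V,E)$ is a finite graph without loops or isolated nodes. The set of edges at $v$ is $\partial v$.
2. Edge $e$ carries a variable $x_e\in\{0,\dots,\kappa_e\}$, where $\kappa_e\ge1$. We put $K_v=\sum_{e\in\partial v}\kappa_e$ and $K=\sum_vK_v$. Thus $K_v\le K/2$ and $|V|\le K$.
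3. Node $v$ carries a nonnegative local function $f_v$ on $\mathcal X_v=\prod_{e\in\partial v}\{0,\dots,\kappa_e\}$, with support $S_v\neq\emptyset$. Note that $|\mathcal X_v|\le2^{K_v}$.
4. The global function is $g(x)=\prod_vf_v(x_{\partial v})$. Its support $\mathcal C$ is the set of valid configurations, and $Z(N)=\sum_xg(x)$.

We write $|x|$ for the sum of the entries of $x$. A real polynomial is *real stable* if it has no zero with all coordinates in the open upper half-plane.

**Definition 2.** We call $N$ *admissible* if it belongs to one of two families.

- **Stable family.** For every $v$, the polynomial
$$p_v(z)=\sum_{x\in\mathcal X_v}f_v(x)\prod_{e\in\partial v}\binom{\kappa_e}{x_e}^{1/2}z_e^{x_e}$$
is real stable. Here $W$ denotes an upper bound on $|\log f_v(x)|$ over all $v$ and $x\in S_v$.
- **Log-concave family.** For every $v$,
$$f_v(x)=\varphi_v(|x|)\prod_{e\in\partial v}\varphi_{v,e}(x_e).$$
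Each $\varphi_{v,e}$ is positive and log-concave, and $\varphi_v$ is log-concave with support an interval in $\{0,\dots,K_v\}$. Here $W$ denotes an upper bound, over all $v$, on $\max|\log\varphi_v|+\sum_e\max|\log\varphi_{v,e}|$, where the maxima are taken over the supports.

**Remarks.**

- The S-FGs of [Huang and Vontobel, 2024] lie in the stable family. They have $\kappa_e=1$, homogeneous $p_v$, and a bipartite graph.
- The stable family also covers S-FGs whose local functions are the *plain* coefficients of real stable polynomials, after a rescaling that leaves $g$, $F_B$ and the SPA beliefs unchanged (Appendix A).
- The log-concave family covers contingency tables with arbitrary row sums, column sums and cell bounds.

## 3. Graphical-model-based approximation method

**Definition 3.**

1. The LMP $\mathcal L(N)$ consists of all collections $\beta$ of distributions $\beta_v$ on $S_v$ and $\beta_e$ on $\{0,\dots,\kappa_e\}$ such that $\beta_e$ is the marginal of $\beta_v$ whenever $e\in\partial v$. The vector of edge means is $\mu(\beta)=(\mathbb E_{\beta_e}X_e)_{e\in E}$.

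2. With $H$ denoting entropy, and $\beta_{v,e}$ the marginals of $\beta_v$,
$$F_v(\beta_v)=-\mathbb E_{\beta_v}\log f_v-H(\beta_v)+\tfrac12\sum_{e\in\partial v}H(\beta_{v,e}).$$
Then $F_B=\sum_vF_v$ and $\log Z_B(N)=-\min_{\mathcal L(N)}F_B$.

3. A half-edge is a pair $h=(v,e)$ with $e\in\partial v$, and $\bar h$ is the other half of $e$. The message entering $v$ along $e$ is $m_h$, normalized by $m_h(0)=1$. The SPA updates all messages in parallel and without damping:
$$m^+_{\bar h}(k)\propto\sum_{x:\,x_e=k}f_v(x)\prod_{e'\in\partial v\setminus e}m_{(v,e')}(x_{e'}).$$

4. The belief at $v$ is $b_v(x)\propto f_v(x)\prod_em_{(v,e)}(x_e)$. Its marginal at $h=(v,e)$ is $b_h\propto m_hm^+_{\bar h}$. At a positive fixed point the beliefs form a point of $\mathcal L(N)$.

5. For a reference point $\beta\in\mathcal L(N)$, the value read off from positive messages $m$ is
$$\Psi(m;\beta)=\sum_v\mathbb E_{\beta_v}\ell_v^m,\qquad
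\ell^m_v(x)=\log\frac{f_v(x)}{b_v(x)}+\frac12\sum_{e\in\partial v}\log b_{(v,e)}(x_e)\quad(x\in S_v).$$
Any valid configuration $x$ can serve as the reference point, and we then write $\Psi(m;x)$.

At a fixed point, $\exp\Psi(m;x)$ is the familiar expression $g(x)\prod_eb_e(x_e)/\prod_vb_v(x_{\partial v})$.

**Definition 4.** Put $M=W+K$. For $L\ge2M$, the *softening* $N_L$ has positive local functions $f_v^L$, obtained as follows with $\varepsilon=e^{-L}$.

- In the stable family, replace each $z_e^k$ in $p_v$, for $0\le k\le\kappa_e$, by $(z_e+\varepsilon)^k(1+\varepsilon z_e)^{\kappa_e-k}$.
- In the log-concave family, replace $\varphi_v(s)$ by $\varphi_v(s')\varepsilon^{|s-s'|}$, where $s'$ is the point of the support of $\varphi_v$ nearest to $s$.

## 4. Main results

### Known results

- For the permanent, $F_B$ is convex and the SPA finds its minimum [Vontobel, 2013]. For multi-affine homogeneous real stable polynomials on bipartite graphs, [Huang and Vontobel, 2024] obtained the projection of the LMP, exponential convergence given a positive fixed point, and convexity properties.
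- For binary variables, [Salez, 2011] proved convergence when the local functions are Rayleigh, strictly size-increasing and positive at the origin.
- The closest non-binary result is [Leconte et al., 2013, Proposition 5]. It gives convergence to a unique fixed point for $f_v(x)=\lambda^{|x|/2}\mathbf 1\{|x|\le c_v\}$. That proposition gives no rate and does not cover equality constraints.

**Theorem 1.** *Let $N$ be admissible, with $\mathcal L(N)\ne\emptyset$.*

1. *If the graph is bipartite, then $\mu(\mathcal L(N))=\operatorname{conv}(\mathcal C)$.*

2. *Suppose that the SPA has a positive fixed point. Then the beliefs of every positive fixed point minimize $F_B$ over $\mathcal L(N)$. For every positive initialization $m^0$ there are $C<\infty$ and $\vartheta<1$, depending on $N$ and $m^0$, such that the SPA iterates satisfy*
$$|\Psi(m^t;\beta)-\log Z_B(N)|\le C\vartheta^t\qquad\text{for all }t\ge0\text{ and }\beta\in\mathcal L(N).$$

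3. *The function $\widehat F(\mu)=\min\{F_B(\beta):\beta\in\mathcal L(N),\ \mu(\beta)=\mu\}$ is convex on $\mu(\mathcal L(N))$.*

4. *Let $0<\delta\le1$ and $L=(K+1)\big(20MK+2\log(2/\delta)\big)$. Run the SPA on $N_L$ from $m_h^0(k)=\binom{\kappa_e}{k}^{1/2}e^{-3Lk/2}$. Then, with $\Psi$ evaluated on $N_L$ at the all-zero configuration,*
$$\Big|\tfrac12\big(\Psi(m^t;0)+\Psi(m^{t+1};0)\big)-\log Z_B(N)\Big|\le\delta\qquad\text{for all }t\ge16K^3L^2/\delta .$$

### Comments

- Items 1–3 carry the three results of [Huang and Vontobel, 2024] beyond multi-affine polynomials. Item 1 follows directly from polymatroid intersection. The substance lies in items 2–4, where convexity of $F_B$ is not available.
- Item 2 concerns the value. The messages themselves may be periodic, for example on a cycle.
- Item 4 counts iterations in exact arithmetic, and its bound is polynomial in $\kappa_e$ rather than $\log\kappa_e$. In the log-concave family an iteration consists of convolutions and takes $\operatorname{poly}(K)$ arithmetic operations.
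- The main idea is that the SPA preserves a class of *regular* messages. At the beliefs of such messages each $F_v$ has a global affine minorant, although $F_v$ need not be convex.

## 5. Future work and connection to other works

We have not proved a polynomial iteration bound for the SPA on $N$ itself, without softening. Mixing the two families in one S-FG is also left open.

Several ideas in the proofs come from earlier work.

- Sharing each edge entropy equally between its two nodes follows [Vontobel, 2013].
- The monotone even and odd iterates are used in [Salez, 2011] and [Leconte et al., 2013]. The latter also uses log-concave messages and a likelihood-ratio order. A polynomial rate from monotone iterates was obtained for ferromagnetic Ising models in [Koehler, 2019].
- Lemma 3 is a Brascamp–Lieb inequality with exponent two, of the kind in [Carlen et al., 2004]. Its proof adapts the Lipschitz contraction method of [Caputo and Salez, 2024].

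Bounds on $Z(N)$ itself are a separate question; see [Straszak and Vishnoi, 2019], [Brändén et al., 2023] and [Leake and Mohammadi Yekta, 2026].

## Appendix A. Regular messages

We use the following published facts.

**(F1)** Real stability is preserved by positive scaling of variables, identification of variables, and real specialization, unless the result is zero. It is preserved by *polarization*, which replaces $z_e^k$ by $\mathrm e_k(z_{e,1},\dots,z_{e,\kappa_e})/\binom{\kappa_e}{k}$, where $\mathrm e_k$ is the elementary symmetric polynomial [Borcea and Brändén, 2009]. For nonnegative coefficients it is preserved by homogenization [Borcea et al., 2009].

**(F2)** Suppose a law on bits has a real stable generating polynomial. Condition a set of bits on two patterns of positive probability, the second obtained from the first by raising one bit. The remaining bits can then be coupled so that the second outcome equals the first, or equals it with one bit lowered [Pemantle and Peres, 2014, Proposition 2.2].

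**(F3)** Independent log-concave integer variables, conditioned on their sum, are stochastically increasing in that sum [Efron, 1965].

**(F4)** The support of a homogeneous real stable polynomial is M-convex [Brändén, 2007]. Hence, by homogenization, each $S_v$ in the stable family is $\mathrm M^\natural$-convex, that is, it is the set of integer points of an integral generalized polymatroid. The same holds for a box cut by bounds on $|x|$, and for products of such sets. For bounded $\mathrm M^\natural$-convex sets $S,S'$ we have [Murota, 2003, Chapters 4 and 6]:

- $\operatorname{conv}(S)\cap\operatorname{conv}(S')=\operatorname{conv}(S\cap S')$;
- a point $x\in S$ maximizes a separable concave function on $S$ if and only if no point of $S$ of the form $x\pm1_e$ or $x+1_e-1_{e'}$ has a larger value.

Suppose $\sum_kc_kz^k=\prod_{j\le\kappa_e}(1+\rho_jz)$ with all $\rho_j>0$. Polarizing and substituting $z_{e,j}=\rho_jz_e$ shows that

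$$\text{the map }z_e^k\mapsto c_k\tbinom{\kappa_e}{k}^{-1}z_e^k\text{ preserves real stability.}\tag{1}$$

This justifies the remark on plain coefficients. For each edge, multiply the local function at one end by $\binom{\kappa_e}{x_e}^{1/2}$ and divide the one at the other end by the same factor. The resulting $p_v$ are stable by (1) with $c_k=\binom{\kappa_e}{k}^2$. The polynomial with these coefficients is real-rooted, being a Möbius transform of a Legendre polynomial.

**Conventions.** We run the SPA only on S-FGs that have a positive fixed point or positive local functions. In both cases every value of every variable occurs in the relevant $S_v$, so positive messages stay positive.

Put $A_h=\log m_h$. We describe positive messages by their *slopes*
$$y_{h,k}=A_h(k)-A_h(k-1),\qquad1\le k\le\kappa_e .$$
The index set $\mathcal I$ of the slopes has $K$ elements. The SPA is a map $\Lambda:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal I}$, and $\|\cdot\|$ is the maximum norm.

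A positive message $m_h$ is *regular* if

- in the stable family, $\sum_k\binom{\kappa_e}{k}^{1/2}m_h(k)z^k=\prod_j(1+\rho_{h,j}z)$ with all $\rho_{h,j}>0$;
- in the log-concave family, $m_h$ is log-concave.

By Newton's inequalities, regular messages are log-concave in both families. We call $y$ regular if all its messages are.

**Lemma 1.** *Let $y$ be regular. Then $\Lambda(y)$ is regular. Moreover, fix $h=(v,e)$ and $1\le k\le\kappa_e$, and let $X\sim b_v$. Let $Y$ and $Y'$ have the laws of $X_{\partial v\setminus e}$ given $X_e=k-1$ and given $X_e=k$, respectively. They can be coupled so that $Y'=Y$ or $Y'=Y-1_{e'}$ for some $e'$.*

*Proof.* *Stable family.* Polarize $p_v$. Set $z_{e,j}=z$, and set $z_{e',j}=\rho_{(v,e'),j}$ for $e'\ne e$. The result is real-rooted and proportional to $\sum_k\binom{\kappa_e}{k}^{1/2}m^+_{\bar h}(k)z^k$. So $m^+_{\bar h}$ is regular.

By (1), the generating polynomial of $b_v$ is real stable. Its polarization is a law on bits whose block sums have law $b_v$, with the ones placed uniformly within each block. Apply (F2) to two nested patterns on block $e$ with $k-1$ and $k$ ones, and take block sums.

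*Log-concave family.* Let $c$ be the convolution of the sequences $\varphi_{v,e'}m_{(v,e')}$ over $e'\ne e$. It is log-concave. Then $m^+_{\bar h}(k)\propto\varphi_{v,e}(k)\sum_sc(s)\varphi_v(s+k)$ is log-concave as well.

The laws of $|Y'|$, $|Y|$ and $|Y'|+1$ are proportional to
$$c(s)\varphi_v(s+k),\qquad c(s)\varphi_v(s+k-1),\qquad c(s-1)\varphi_v(s+k-1).$$
These increase in the likelihood-ratio order, by log-concavity of $\varphi_v$ and of $c$. The quantile coupling therefore gives $|Y'|\le|Y|\le|Y'|+1$. Given the two sums, (F3) lets us couple $Y'\le Y$. ∎

For $i=(\bar h,k)$, fix such a coupling. Put $J=((v,e'),Y_{e'})\in\mathcal I$ if $Y'=Y-1_{e'}$, and $J=\varnothing$ if $Y'=Y$. Define
$$P_{ij}=\Pr(J=j),\qquad j\in\mathcal I\cup\{\varnothing\}.$$

**Lemma 2.** *Let $y$ be regular, let $a\in\mathbb R^{\mathcal I}$ be arbitrary, and put $a_\varnothing=0$. There is a row-stochastic matrix $Q$ with $e^{-2K\|a\|}P_{ij}\le Q_{ij}\le e^{2K\|a\|}P_{ij}$ such that*
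$$\Lambda(y+a)-\Lambda(y)=-Qa .$$
*In particular, $\Lambda$ is nonexpansive and order-reversing on every pair of points of which at least one is regular.*

*Proof.* Let $\alpha_{e'}$ be the function with $\alpha_{e'}(0)=0$ and slopes $a_{(v,e'),\cdot}$. Up to a constant, the perturbation multiplies $m^+_{\bar h}(k)$ by
$$\mathbb E_{b_v}\Big[\exp\sum_{e'\ne e}\alpha_{e'}(X_{e'})\,\Big|\,X_e=k\Big].$$
With $\omega_s=\exp\big(\sum_{e'\neq e}\alpha_{e'}(Y_{e'})-sa_J\big)$, the $i$-th slope therefore changes by
$$\log\mathbb E\omega_1-\log\mathbb E\omega_0=-\sum_jQ_{ij}a_j,\qquad Q_{ij}=\int_0^1\frac{\mathbb E[\omega_s\mathbf 1\{J=j\}]}{\mathbb E\omega_s}\,ds .$$
The bounds on $Q$ follow from $|\log\omega_s|\le K\|a\|$. ∎

## Appendix B. Global optimality

**Lemma 3.** *If $y$ is regular, then every distribution $\beta_v$ on $S_v$ satisfies*
$$\mathrm{KL}(\beta_v\|b_v)\ge\tfrac12\sum_{e\in\partial v}\mathrm{KL}(\beta_{v,e}\|b_{(v,e)}).$$

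*Proof.* Expectations are under $b_v$ unless indicated. Fix $q>2$ and $R>0$. Maximize $\mathbb E\prod_e\phi_e(X_e)$ over the compact set of positive functions with $\mathbb E\phi_e^q=1$ and all slopes of $\log\phi_e$ in $[-R,R]$. Let $r$ be the largest absolute slope at a maximizer.

Put $G_e=\mathbb E[\prod_{e'\ne e}\phi_{e'}\mid X_e]$. By Lemma 2, the slopes of $\log G_e$ are at most $r$ in absolute value. By Hölder's inequality, the unique maximizer of $\mathbb E[\phi_eG_e]$ under the norm constraint alone is a multiple of $G_e^{1/(q-1)}$. This function satisfies the slope constraint, so it equals $\phi_e$. Hence $r\le r/(q-1)$, so $r=0$ and the maximum is $1$.

Let $R\to\infty$ and $q\downarrow2$. By continuity,
$$\mathbb E\prod_e\phi_e\le\prod_e(\mathbb E\phi_e^2)^{1/2}\qquad\text{for all }\phi_e\ge0 .$$
Take $\phi_e=(\beta_{v,e}/b_{(v,e)})^{1/2}$. Jensen's inequality gives
$$\mathbb E_{\beta_v}\log\frac{b_v\prod_e\phi_e}{\beta_v}\le\log\mathbb E\prod_e\phi_e\le0,$$
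which is the claim. ∎

The difference between the two sides of Lemma 3 equals $F_v(\beta_v)+\mathbb E_{\beta_v}\ell^m_v$. Thus, for regular $m$,

$$-F_v(\beta_v)\le\mathbb E_{\beta_v}\ell_v^m,\qquad\text{with equality at }\beta_v=b_v. \tag{2}$$

The equality holds for every positive $m$. Inserting the formulas for the beliefs gives

$$\ell_v^m(x)=\psi_v(m)+\tfrac12\sum_{h=(v,e)}\big(A^+_{\bar h}-A_h\big)(x_e), \tag{3}$$

where $\psi_v(m)$ does not depend on $x$. Put $\psi=\sum_v\psi_v$. For $\beta\in\mathcal L(N)$ we obtain

$$\Psi(m;\beta)=\psi(m)+\tfrac12\sum_h\mathbb E_{\beta_e}\big[A_h^+-A_h\big]. \tag{4}$$

At a fixed point the last sum vanishes. Together with (2), this proves the following.

**Corollary 4.** *The beliefs of a regular fixed point $m^*$ minimize $F_B$, and $\Psi(m^*;\beta)=\psi(m^*)=\log Z_B(N)$ for all $\beta\in\mathcal L(N)$.*

**Lemma 5.** *If $N$ has a positive fixed point, then it has a regular one. If all $f_v$ are positive, then $N$ has exactly one positive fixed point, and it is regular.*

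*Proof.* Start the SPA at a regular point. In the first case the trajectory is bounded by Lemma 2. In the second it is bounded because

$$\|\Lambda(y)\|\le\max_{v,e,x}\big|\log f_v(x+1_e)-\log f_v(x)\big|. \tag{5}$$

We claim that the regular points have coordinates $\xi$ in which they form a closed convex set and $\Lambda$ is nonexpansive. In the log-concave family take $\xi=y$. In the stable family take the numbers $\log\rho_{h,j}$, sorted within each $h$. Bounded slopes give bounded $\xi$.

To check the claim in the stable family, polarize and homogenize $p_v$, and set $z_{e,j}=z$. Let $w$ collect all other variables. For $w>0$ the polynomial in $z$ has $\kappa_e$ negative roots $-r_l(w)$, which we sort. Each $r_l$ is continuous and homogeneous of degree one.

As a function of one coordinate $w_j$, the root $-r_l$ is analytic off finitely many points. Its derivative cannot be positive, since moving $w_j$ slightly into the upper half-plane would then move the root there too, contradicting stability. So $r_l$ is nondecreasing in every coordinate. With homogeneity, this makes $\log r_l$ a 1-Lipschitz function of $\log w$. The outgoing parameters $\rho_{\bar h,l}$ are the numbers $1/r_l$, evaluated at the incoming parameters with the homogenizing variable equal to 1. This proves the claim.

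Let $\xi^t$ be the bounded trajectory. For large $r$, the set of regular $\xi$ with $\limsup_t\|\xi-\xi^t\|\le r$ is non-empty, compact, convex and invariant. Brouwer's theorem gives a regular fixed point $y^*$.

If all $f_v$ are positive, then $Y=0$ has positive probability in Lemma 1, so $P_{i\varnothing}>0$ for every $i$. A fixed point $y^*+a$ satisfies $a=-Qa$, which then forces $a=0$. ∎

## Appendix C. Proof of item 2

Let $y^*$ be a regular fixed point, with messages $m^*$, beliefs $\beta^*$ and matrix $P$. Unmarked moments are taken under $\beta^*$.

**Step 1: the structure of $P$.** For $i=((v,e),k)$ put $\pi_i=\operatorname{Cov}(X_e,\mathbf 1\{X_e\ge k\})>0$. This number is the same for both halves of $e$.

Fix $j=((v,e'),l)$. The rows that can have a nonzero entry in column $j$ are $i=(\bar h,k)$ with $h=(v,e)$ and $e\ne e'$. For these,
$$P_{ij}=\Pr(X_{e'}\ge l\mid X_e=k-1)-\Pr(X_{e'}\ge l\mid X_e=k).$$
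Every function $\phi$ satisfies $\operatorname{Cov}(X_e,\phi(X_e))=\sum_k\pi_{(h,k)}(\phi(k)-\phi(k-1))$. Consequently
$$\sum_i\pi_iP_{ij}=-\sum_{e\ne e'}\operatorname{Cov}(X_e,\mathbf 1\{X_{e'}\ge l\})=\pi_j-\operatorname{Cov}(|X|,\mathbf 1\{X_{e'}\ge l\})\le\pi_j .$$
The inequality holds because $\mathbb E[\,|X|\mid X_{e'}]$ is nondecreasing, by Lemma 1.

Let $U\subseteq\mathcal I$ be the set of indices from which $\varnothing$ cannot be reached along positive entries of $P$. No transition leaves $U$, so
$$\pi(U)=\sum_{i,j\in U}\pi_iP_{ij}\le\sum_{j\in U}\sum_{i\in\mathcal I}\pi_iP_{ij}\le\pi(U).$$
Equality holds throughout. Hence no transition enters $U$, and $\pi$ is a positive stationary measure on $U$. So $U$ is a union of closed irreducible classes.

**Step 2: convergence to a periodic trajectory.** Put $a^t=y^t-y^*$ and $u^t=(-1)^ta^t$. By Lemma 2, $\|a^t\|\le\|a^0\|$ and $u^{t+1}=Q^{(t)}u^t$. Each $Q^{(t)}$ has the zero pattern of $P$, and its nonzero entries are at least some $\eta>0$ that does not depend on $t$.

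Outside $U$, the index $\varnothing$ can be reached within $K$ steps. So $\max_{i\notin U}|u_i^t|$ shrinks by the factor $1-\eta^K$ every $K$ steps.

Now take a closed class with cyclic parts $C_r$, indexed modulo its period, where $P$ leads from $C_r$ to $C_{r+1}$. For fixed $s$, the intervals $\operatorname{conv}\{u_i^t:i\in C_{s-t}\}$ are nested as $t$ grows. Choose $n$ such that $P^n$ is positive on every $C_r\times C_r$. The interval lengths shrink by the factor $1-\eta^n$ every $n$ steps, so the intervals converge exponentially fast to a point $c_s$.

Set $\bar a_i^t=(-1)^tc_{r+t}$ for $i\in C_r$, and $\bar a^t_i=0$ for $i\notin U$. The sequence $\bar a^t$ is periodic, and $\|a^t-\bar a^t\|=O(\vartheta^t)$ for some $\vartheta<1$. Also $\bar a_i^{t+1}=-\bar a_j^t$ whenever $P_{ij}>0$. By Lemma 2,

$$\Lambda(y^*+s\bar a^t)=y^*+s\bar a^{t+1}\qquad\text{for all }s\in\mathbb R. \tag{6}$$

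**Step 3: the periodic part does not change $\ell_v$.** Fix $v$. Consider tuples $\alpha=(\alpha_e)_{e\in\partial v}$ of functions modulo constants, with inner product $\langle\alpha,\gamma\rangle=\sum_e\operatorname{Cov}(\alpha_e(X_e),\gamma_e(X_e))$. The operator
$$(T\alpha)_e=\sum_{e'\ne e}\mathbb E[\alpha_{e'}(X_{e'})\mid X_e]$$
is self-adjoint. On slopes it acts as the block of $-P$ belonging to $v$, so its eigenvalues lie in $[-1,1]$.

Let $\alpha$ have the slopes of $\bar a^t$ on the messages entering $v$. Then $\alpha'=T\alpha$ has the slopes of $\bar a^{t+1}$ on the messages leaving $v$, and $\langle\alpha',\alpha'\rangle\le\langle\alpha,\alpha\rangle$.

Both ends of an edge have the same marginal. So $\sum_v\langle\alpha,\alpha\rangle$ is nonincreasing in $t$, and being periodic, it is constant. Equality therefore holds at every node, which gives $T^2\alpha=\alpha$. Hence
$$\operatorname{Var}\Big(\sum_e(\alpha_e-\alpha'_e)(X_e)\Big)=\big\langle\alpha-\alpha',(\mathrm{Id}+T)(\alpha-\alpha')\big\rangle=0 .$$
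Thus $\Gamma(x)=\sum_e(\alpha_e-\alpha'_e)(x_e)$ is constant on $S_v$.

At the point $y^*+s\bar a^t$, the belief at $v$ is proportional to $\beta_v^*\exp(s\sum_e\alpha_e)$. By (6), its marginals are proportional to $\beta_e^*\exp(s(\alpha_e+\alpha'_e))$. Writing $\mathbb E_s$ for expectation under this belief,
$$\frac{d}{ds}\ell_v(x)=-\tfrac12\big(\Gamma(x)-\mathbb E_s\Gamma\big)=0\qquad(x\in S_v).$$
So $\ell_v$ is the same at $y^*+\bar a^t$ as at $y^*$.

Since $\ell_v(x)$ is a smooth function of the slopes, Step 2 gives $|\ell_v^{m^t}(x)-\ell_v^{m^*}(x)|=O(\vartheta^t)$. Corollary 4 now yields the stated bound.

Finally, start the SPA at any positive fixed point and let $\beta$ be its beliefs. Then $\Psi(m^t;\beta)=-F_B(\beta)$ for all $t$, so $F_B(\beta)=-\log Z_B(N)$. ∎

## Appendix D. Proof of item 4

Let $d_v(x)$ be the $\ell_1$-distance from $x$ to $S_v$. Write $F_B^L$ for the Bethe free energy function of $N_L$.

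**Lemma 6.** *The S-FG $N_L$ belongs to the same family as $N$, and*

$$|\log f_v^L+Ld_v|\le M\ \text{ on }\mathcal X_v,\qquad0\le\log(f_v^L/f_v)\le e^{2M-L}\ \text{ on }S_v. \tag{7}$$

*If $L\to\infty$, $\beta^L\to\beta$, and the values $F_B^L(\beta^L)$ are bounded above, then $\beta\in\mathcal L(N)$ and $F_B(\beta)\le\liminf F_B^L(\beta^L)$. Moreover, $Z_B(N_L)\ge Z_B(N)$ and $Z_B(N_L)\to Z_B(N)$.*

*Proof.* In the log-concave family, the slopes of $\log\varphi_v$ are at most $2W\le L$ in absolute value, so log-concavity is kept. Also $d_v(x)$ is the distance from $|x|$ to the support of $\varphi_v$, which gives (7).

In the stable family, $z\mapsto(z+\varepsilon)/(1+\varepsilon z)$ preserves the upper half-plane, so stability is kept. The coefficient of $z^k$ in $(z+\varepsilon)^j(1+\varepsilon z)^{\kappa-j}$ is a polynomial in $\varepsilon$. Its coefficients are nonnegative integers summing to $\binom\kappa k$. Its lowest power is $\varepsilon^{|j-k|}$, and its constant term is $1$ if $j=k$. Summing over at most $2^{K_v}$ monomials gives
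$$e^{-W}2^{-K_v/2}\varepsilon^{d_v}\le f_v^L\le e^W4^{K_v}\varepsilon^{d_v}.$$
In the same way, $f_v\le f_v^L\le f_v+\varepsilon e^W4^{K_v}$. These bounds imply (7).

By (7), a bound on $F_B^L(\beta^L)$ forces the mass of $\beta^L_v$ outside $S_v$ to vanish in the limit. Outside $S_v$ we have $-\log f^L_v\ge0$, and on $S_v$ we have $f_v^L\to f_v$. This proves the statement about $\beta$. Finally $F_B^L\le F_B$ on $\mathcal L(N)$, and the last claims follow by compactness. ∎

The next lemma shows that a polynomially large $L$ suffices.

**Lemma 7.** *If $\lambda=L/(K+1)\ge20MK$, then $0\le\log Z_B(N_L)-\log Z_B(N)\le e^{-\lambda/2}$.*

*Proof.* Let $y$ be the regular fixed point of $N_L$, let $\beta$ be its beliefs, and put $D=\sum_v\mathbb E_{\beta_v}d_v$. We show that $D$ is at most $1/2$ and very close to an integer.

*Step 1: a rough bound.* By Corollary 4 and (7),
$$-KW-K/2\le\log Z_B(N)\le-F_B^L(\beta)\le KM-LD+K .$$
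Hence $D\le2KM/L\le1/2$.

*Step 2: thresholds.* For $c>0$ put $s_c(r)=\operatorname{sign}(r)\mathbf 1\{|r|>c\}$, and define the integer-valued functions
$$\sigma_h^c(k)=\sum_{j\le k}s_c(y_{h,j}),\qquad R_v^c(x)=\sum_{e\in\partial v}\sigma^c_{(v,e)}(x_e)-d_v(x).$$
We have $y_i=\int_0^\infty s_c(y_i)\,dc$, and $\|y\|\le L+2M$ by (5) and (7). Therefore

$$\Big|\log f_v^L(x)+\sum_eA_{(v,e)}(x_e)-\int_0^LR_v^c(x)\,dc\Big|\le M+2MK_v\le\tfrac32MK. \tag{8}$$

Let $x^v$ maximize $\sum_eA_{(v,e)}(x_e)$ on $S_v$. The local optimality conditions in (F4) compare slopes with each other or with $0$. The map $s_c$ is nondecreasing and fixes $0$, so it preserves these conditions, and each $\sigma_h^c$ is concave. Hence $x^v$ also maximizes $\sum_e\sigma^c_{(v,e)}(x_e)$ on $S_v$. This sum is 1-Lipschitz in the $\ell_1$-distance, so $x^v$ maximizes $R_v^c$ on all of $\mathcal X_v$, for every $c$.

Some interval $(c_1,c_2)\subseteq(0,L)$ of length at least $\lambda$ contains none of the $K$ numbers $|y_i|$. Fix $c$ in it. The functions $\sigma_h^c$ and $R_v^c$ do not depend on this choice.

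*Step 3: nodes.* If $R_v^c(x)<R_v^c(x^v)$, then the integrals in (8) at $x$ and $x^v$ differ by at least $\lambda$. So $\beta_v(x)\le e^{3MK-\lambda}$. The range of $R_v^c$ has length at most $2K_v$. Hence $\sum_v\mathbb E_{\beta_v}R_v^c$ is within $2K2^{K/2}e^{3MK-\lambda}$ of an integer.

*Step 4: edges.* For an edge $e$ with halves $h,\bar h$, put $n_k=s_c(y_{h,k})+s_c(y_{\bar h,k})$. Then
$$\mathbb E_{\beta_e}[\sigma_h^c+\sigma^c_{\bar h}]=\sum_kn_k\Pr(X_e\ge k).$$
The law $\beta_e$ is log-concave, with slopes $y_{h,k}+y_{\bar h,k}$. If $n_k>0$, one summand is at least $c_2$ and the other at least $-c_1$. The $k$-th slope is then at least $\lambda$, so $\Pr(X_e<k)\le\kappa_ee^{-\lambda}$. Likewise, $n_k<0$ gives $\Pr(X_e\ge k)\le\kappa_ee^{-\lambda}$. The sum of these expectations over all edges is therefore within $\tfrac12K^2e^{-\lambda}$ of an integer.

*Step 5: conclusion.* Since the beliefs are consistent,
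$$D=\sum_e\mathbb E_{\beta_e}[\sigma^c_h+\sigma^c_{\bar h}]-\sum_v\mathbb E_{\beta_v}R_v^c .$$
Using $M\ge K\ge2$, we see that $D$ is within $e^{4MK-\lambda}<1/2$ of an integer. By Step 1 that integer is $0$, so $D\le e^{-4\lambda/5}$.

Evaluating $F_B^{2L}$ at $\beta$ and using (7),
$$\log\frac{Z_B(N_L)}{Z_B(N_{2L})}\le\sum_v\mathbb E_{\beta_v}\log\frac{f_v^L}{f_v^{2L}}\le Ke^{2M-L}+2LD\le2e^{-3\lambda/5}.$$
The last step uses $2L\le\lambda^2\le e^{\lambda/5}$, which holds because $\lambda\ge20MK\ge80$. Apply this bound to $L,2L,4L,\dots$ and sum. By Lemma 6,
$$\log Z_B(N_L)-\log Z_B(N)\le4e^{-3\lambda/5}\le e^{-\lambda/2}.\qquad∎$$

**Lemma 8.** *For the run in item 4, put $\bar\psi=\frac12(\psi(m^t)+\psi(m^{t+1}))$. Then*
$$|\bar\psi-\log Z_B(N_L)|\le8K^3L^2/(t+1).$$

*Proof.* The initial messages are regular, and their slopes lie in $[-2L,-L-2M]$. All later slopes lie in $[-L-2M,L+2M]$, so $y^0\le y^2$. By Lemma 2, the even iterates increase, the odd iterates decrease, and $r_t=\|y^{t+2}-y^t\|$ is nonincreasing. Each coordinate moves by at most $4L$ along each parity. Hence $\sum_tr_t\le8KL$ and $r_t\le8KL/(t+1)$.

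Apply (2) and (4) at a minimizer of $F^L_B$, for the times $t$ and $t+1$, and average. This gives
$$\log Z_B(N_L)\le\bar\psi+Kr_t/4 .$$

For the other direction, let $m^*$ be the regular fixed point of $N_L$ and put $B^t=A^t-A^*$. By (2),
$$\mathbb E_{b_v^t}\ell_v^{m^t}=-F_v(b_v^t)\le\mathbb E_{b_v^t}\ell_v^{m^*}.$$
By (3), summing over $v$ yields
$$\psi(m^t)-\psi(m^*)\le\tfrac12\sum_h\mathbb E_{b_h^t}\big[B_h^t-B_{\bar h}^{t+1}\big].$$
Add the same inequality at time $t+1$, with $h$ and $\bar h$ exchanged. With $\gamma_h=B_h^t-B_{\bar h}^{t+1}$ and $\zeta_h=A_h^{t+2}-A_h^t$, we get
$$\bar\psi-\psi(m^*)\le\tfrac14\sum_h\Big(\mathbb E_{b_h^t}\gamma_h-\mathbb E_{b_{\bar h}^{t+1}}\gamma_h-\mathbb E_{b_{\bar h}^{t+1}}\zeta_h\Big).$$

Here $b_{\bar h}^{t+1}\propto b_h^te^{\zeta_h}$. The ranges of $\gamma_h$ and $\zeta_h$ have lengths at most $8L\kappa_e$ and $\kappa_er_t$. Along the laws proportional to $b_h^te^{s\zeta_h}$, the derivative of $\mathbb E\gamma_h$ is $\operatorname{Cov}(\gamma_h,\zeta_h)$, which is at most $2L\kappa_e^2r_t$ in absolute value. Thus
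$$\bar\psi-\psi(m^*)\le\tfrac14\sum_h(2L\kappa_e^2+\kappa_e)r_t\le LK^2r_t .$$
Since $\psi(m^*)=\log Z_B(N_L)$, the lemma follows. ∎

By (4) and $A_h(0)=0$, we have $\Psi(m;0)=\psi(m)$. With the stated $L$ and $t$, Lemmas 7 and 8 each contribute an error of at most $\delta/2$. This proves item 4. ∎

## Appendix E. Proofs of items 1 and 3

**Item 1.** Let $S$ and $S'$ be the products of the supports $S_v$ over the two sides of the graph, so that $\mathcal C=S\cap S'$. Every $\mu(\beta)$ lies in $\operatorname{conv}(S)\cap\operatorname{conv}(S')$, which equals $\operatorname{conv}(\mathcal C)$ by (F4). Conversely, the marginals of any distribution on $\mathcal C$ form a point of $\mathcal L(N)$. ∎

**Item 3.** First suppose that all $f_v$ are positive. For $\theta\in\mathbb R^E$, multiply the local function at one end of each edge $e$ by $\exp(\theta_ex_e)$. The resulting S-FG is admissible, and its log Bethe partition function is the convex function
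$$\Phi(\theta)=\max_\mu\big(\langle\theta,\mu\rangle-\widehat F(\mu)\big).$$
Its positive fixed point is unique by Lemma 5 and locally bounded by (5), hence continuous in $\theta$. By Corollary 4, the edge means $\mu(\theta)$ at this fixed point attain the maximum. They form a continuous choice of subgradients, so $\Phi$ is differentiable with gradient $\mu(\theta)$.

Let $\mu\in\prod_e(0,\kappa_e)$. Point masses give $\Phi(\theta)\ge\max_x(\langle\theta,x\rangle+\log g(x))$, so $\Phi(\theta)-\langle\theta,\mu\rangle$ is coercive. At its minimizer $\mu(\theta)=\mu$, and therefore
$$\widehat F(\mu')\ge\widehat F(\mu)+\langle\theta,\mu'-\mu\rangle\qquad\text{for all }\mu'.$$
It follows that, for $\beta,\beta'\in\mathcal L(N)$ and $s\in[0,1]$,

$$\widehat F\big(s\mu(\beta)+(1-s)\mu(\beta')\big)\le sF_B(\beta)+(1-s)F_B(\beta') \tag{9}$$

whenever the argument on the left lies in the open box. To remove this restriction, mix $\beta$ and $\beta'$ with the uniform distributions and let the mixing weight tend to zero. Inequality (9) survives because $F_B$ is continuous and $\widehat F$ is lower semicontinuous.

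For general $N$, fix $\beta,\beta'\in\mathcal L(N)$ and apply (9) to $N_L$. Since $F_B^L\le F_B$ on $\mathcal L(N)$, we obtain $\beta^L\in\mathcal L(N_L)$ with edge means $s\mu(\beta)+(1-s)\mu(\beta')$ and
$$F_B^L(\beta^L)\le sF_B(\beta)+(1-s)F_B(\beta').$$
By Lemma 6, an accumulation point as $L\to\infty$ establishes (9) for $N$. Minimizing over $\beta$ and $\beta'$ with given means shows that $\widehat F$ is convex. ∎
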